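# EXACT WORST-CASE RATES OF HUARD'S MODIFIED METHOD OF CENTERS ON PLANAR PROBLEMS WITH ONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst-case rate of convergence of Huard's modified method of centers is determined for convex $C^3$ problems with two variables and one constraint. It is assumed that, at the solution, both gradients are nonzero and the cost has a positive definite Hessian. The type of convergence depends only on the optimal multiplier and on a ratio of curvatures $\eta$. The cost error after $k$ iterations is of order $1/k$ if $\eta<2$, and of order $1/k^3$ if $\eta=2$. For $\eta>2$, convergence is linear in an explicit bounded region of the parameters. Outside this region the error is of exact order $e^{-\kappa\sqrt k}$, with $\kappa$ given in closed form.

In $n$ variables, if $\eta>2$ in every tangent direction, the error is $O(e^{-c\sqrt k})$. Under a further curvature condition and a general position condition, $\sqrt k$ cannot be improved, although the Topkis–Veinott method converges linearly on the same problems.

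## INTRODUCTION

Huard's method of centers [6] computes a center of a truncated feasible set at each iteration. His modified method [7] replaces this computation by a linear program and a search for the most central point on a ray. Pironneau and Polak [10] showed that the theoretical method converges linearly, and that so does a variant of the modified method in which a quadratic program supplies the direction. Chaney [3] extended the second result to nonconvex problems, and Mifflin [9] obtained linear rates for another implementable method of centers.

Much less is known about Huard's own modified method. In [10] a rate $1/\sqrt k$ is announced without proof. An example is also given in which both this method and that of Topkis and Veinott [13] fail to converge linearly; see [11] for related results on methods of feasible directions. In that example the constraint is affine and its multiplier is zero. One may therefore ask what happens when the constraint is curved and the multiplier is positive.

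Results on the Frank–Wolfe method suggest an answer. Its rate $1/k$ is essentially sharp on polytopes [2], and upper bounds of this order extend to linearized max-type functions [14]. On a strongly convex set on which the gradient does not vanish, however, it converges linearly [8]. The recent lower bounds on curved sets in [4], [5] concern solutions at which the gradient vanishes.

We shall show that Huard's method behaves differently. A moderate amount of curvature can give linear convergence, but a larger amount destroys it. The cause is the centering step. When this step lands very near an exact center, it is followed by a long run of almost useless iterations, and these runs lengthen as the solution is approached. The resulting rate is $e^{-\kappa\sqrt k}$. To our knowledge, neither this rate, nor the rate $1/k^3$, nor the region of linear convergence has been identified before.

Section I describes one iteration near the solution. Section II gives the classification in the plane, and Section III treats $n$ variables. The appendix shows that all four rates occur in the projection of a point onto a disc. The study of a line search method through a rescaled dynamical system goes back to Akaike [1]; it is developed in [12] and used in [4], [5]. Our slow sequences come from the usual nested interval argument of one-dimensional dynamics.

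## SECTION I. PRELIMINARIES

Consider the problem

$$\min\{f^0(z)\mid f^1(z)\le 0\},\qquad z\in\mathbb R^n,\ n\ge2. \tag{1-1}$$

**1-2 Assumptions.** Throughout the paper we suppose that

i) $f^0$ and $f^1$ are convex and three times continuously differentiable;

ii) 1-1 has a solution $\hat z$, with $\nabla f^0(\hat z)\ne0$ and $\nabla f^1(\hat z)\neq0$;

iii) $\nabla^2f^0(\hat z)$ is positive definite.

The solution is then unique and $f^1(\hat z)=0$. There are unique $\lambda^0,\lambda^1>0$ such that $\lambda^0+\lambda^1=1$ and $\lambda^0\nabla f^0(\hat z)+\lambda^1\nabla f^1(\hat z)=0$. Let $H_j=\nabla^2f^j(\hat z)$, $H=\lambda^0H_0+\lambda^1H_1$ and $T=\nabla f^1(\hat z)^\perp$, and set

$$E=f^0(z)-f^0(\hat z),\qquad s=-f^1(z),\qquad \Phi=\lambda^0E-\lambda^1s,\qquad d=\|z-\hat z\|. \tag{1-3}$$

By convexity and uniqueness of the solution, $K=\{z\mid s\ge0,\ E\le1\}$ is compact.

The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated, these constants and those in $O(\cdot)$ depend only on the problem. We write $X\asymp Y$ for $cY\le X\le CY$. The phrase "near $\hat z$" means that $z\in K$ and $0<E\le\varepsilon_0$, with $\varepsilon_0$ sufficiently small.

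The function $\Phi$ is convex, vanishes with its gradient at $\hat z$, and has the positive definite Hessian $H$ there. Hence, on $K$,

$$\Phi\asymp d^2,\qquad s=O(E),\qquad d^2=O(E),\qquad E=O(d). \tag{1-4}$$

In particular, linear convergence in cost is equivalent to linear convergence of the points. We use the method in the form studied in [10], with $S=[-1,1]^n$.

**1-5 Algorithm** (modified method of centers).

*Step 0.* Select $z_0\in K$, $z_0\neq\hat z$, and set $k=0$.

*Step 1.* With $z=z_k$, compute an optimal vertex $(a,h)$ of the linear program

$$\max\{a\mid \langle\nabla f^0(z),h\rangle\le -a;\ \ f^1(z)+\langle\nabla f^1(z),h\rangle\le -a;\ \ h\in S\}. \tag{1-6}$$

*Step 2.* Compute a $\mu\ge0$ which minimizes $\theta=\max\{\theta_0,\theta_1\}$, where

$$\theta_0(\mu)=f^0(z+\mu h)-f^0(z),\qquad \theta_1(\mu)=f^1(z+\mu h). \tag{1-7}$$

*Step 3.* Set $z_{k+1}=z+\mu h$, increase $k$ by one, and go to Step 1.

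At a vertex at least $n-1$ of the bounds on $h$ are active. Thus $h$ lies on an edge of $S$, and $\|h\|_\infty=1$. A subscript $k$ indicates a value at $z_k$, and a prime indicates a value at the successor $z'$ of $z$. The quantity to be determined is

$$W_k=\sup\{E_k\mid \{z_i\}\text{ is generated by 1-5}\}. \tag{1-8}$$

**1-9 Lemma** (direction). *Let $\|p\|_T=\max\{\langle p,w\rangle\mid w\in S\cap T\}$. Near $\hat z$, every solution of 1-6 satisfies*

$$\langle\nabla f^0(z),h\rangle=-a,\qquad\langle\nabla f^1(z),h\rangle=s-a,\qquad\langle\nabla\Phi(z),h\rangle=\lambda^1s-a, \tag{1-10}$$

$$\operatorname{dist}(h,S\cap T)=O(a),\qquad a=\lambda^1s+\|\nabla\Phi(z)\|_T+O(a^2). \tag{1-11}$$

*On all of $K\setminus\{\hat z\}$,*

$$a\asymp d,\qquad E'\le E-ca^2,\qquad s'>0. \tag{1-12}$$

**Proof.** Let $L_0(h)$ and $L_1(h)$ be the left sides of the two inequalities in 1-6. On $S$,

$$\lambda^0L_0(h)+\lambda^1L_1(h)=\langle\nabla\Phi(z),h\rangle-\lambda^1s=O(d).$$

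Hence $0\le a=O(d)$. Suppose that $L_0\ne L_1$ at a solution $h$. Then $h$ minimizes the larger function $L_j$ locally, and therefore globally, on $S$. This gives $a\ge\|\nabla f^j(z)\|_1$, which is impossible near $\hat z$. Thus 1-10 holds.

It follows that $\langle\nabla f^0(\hat z),h\rangle=O(d)$. Projecting $h$ onto $T$ and shrinking the result by a factor $1-O(d)$, we obtain $\operatorname{dist}(h,S\cap T)=O(d)$. By 1-10, $a\le\lambda^1s+\|\nabla\Phi\|_T+O(d^2)$.

Conversely, let $w\in S\cap T$. The affine function $L_0-L_1$ is $O(d)$ at $w$, and takes values above $c$ and below $-c$ on $S$. It therefore vanishes at a point of $S$ within $O(d)$ of $w$. Evaluation at this point gives $-a\le\langle\nabla\Phi,w\rangle-\lambda^1s+O(d^2)$. Minimizing over $w$, and writing $y=z-\hat z$, we conclude that

$$a=\lambda^1s+\|\nabla\Phi\|_T+O(d^2)=\lambda^1|\langle\nabla f^1(\hat z),y\rangle|+\|Hy\|_T+O(d^2).$$

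The main term on the right is a norm in $y$, since it vanishes only if $y\in T$ and $Hy\perp T$. So $a\asymp d$ near $\hat z$, and 1-11 follows.

For any $z\in K\setminus\{\hat z\}$ there is a strictly feasible $\tilde z$ of lower cost. Taking for $h$ a small positive multiple of $\tilde z-z$ shows, by convexity, that $a>0$. Since $a$ is continuous in $z$, we have $a\asymp d$ on $K$. Finally, for a large constant $C\ge\max_Ka$, we have $\theta(\mu)\le-a\mu+C\mu^2/2$ on $[0,1]$. Hence $\min\theta\le-a^2/2C$, which proves 1-12. □

By 1-4 and 1-12, every sequence is infinite and $E'\le E-cE^2$. Thus $W_k=O(1/k)$, and every sequence is near $\hat z$ after a bounded number of iterations. In proving upper bounds we may therefore assume that $z_0$ is near $\hat z$.

To describe the step length, define for $w\ne0$

$$A(w)=\langle w,H_0w\rangle,\qquad\beta(w)=\frac{\langle w,H_1w\rangle}{A(w)},\qquad\eta(w)=\frac{\langle w,Hw\rangle}{A(w)}=\lambda^0+\lambda^1\beta(w). \tag{1-13}$$

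**1-14 Lemma** (step length). *Let $z$ be near $\hat z$, evaluate $A,\beta,\eta$ at $h$, and write $\mu=\nu a/A$. If $\mu\ge0$ and $z'=z+\mu h$ is any feasible point with $E'\le E$, then $\nu=O(1)$ and*

$$\begin{aligned}
E'&=E-\tfrac{a^2}{2A}(2\nu-\nu^2)+O(a^3),\\
s'&=(1-\mu)s+\tfrac{a^2}{2A}(2\nu-\beta\nu^2)+O(a^3),\\
\Phi'&=\Phi+\lambda^1\mu s-\tfrac{a^2}{2A}(2\nu-\eta\nu^2)+O(a^3).
\end{aligned} \tag{1-15}$$

*The step chosen by algorithm 1-5 has the following properties.*

*a) There is a $C_0$ such that $\nu=1+O(a)$ whenever $s\ge C_0a^2$.*

*b) If $\beta(w)>1$ on $T\setminus\{0\}$, then $\mu$ is unique and $\nu=\bar\nu(t)+O(a)$, where*

$$t=\frac1a\sqrt{\frac{2As}{\beta-1}},\qquad\bar\nu(t)=\min\{1,\max\{t,1/\beta\}\}. \tag{1-16}$$

**Proof.** Both points lie in a neighborhood of $\hat z$ on which $f^0$ is strongly convex. Hence $0\ge E'-E\ge-a\mu+c\mu^2$, and $\mu=O(a)$. For $\mu=O(a)$, 1-10 and Taylor's formula give

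$$\theta_0=-a\mu+\tfrac12A\mu^2+O(a^3),\qquad\theta_1=-s+(s-a)\mu+\tfrac12\beta A\mu^2+O(a^3),$$

and the corresponding expansions of the derivatives have errors $O(a^2)$. This proves 1-15. It also shows that $\theta_0$ has a unique minimizer $\mu_0=a/A+O(a^2)$. If $s\ge C_0a^2$ with $C_0$ large, then $\theta_1(\mu_0)<\theta_0(\mu_0)$, so $\mu_0$ is the unique minimizer of $\theta$. This proves (a).

In (b), 1-11 gives $\beta\ge1+c$. We may take $C_0$ so large that $s\ge C_0a^2$ implies $t\ge1$, and so it remains to treat $s<C_0a^2$. Then $\theta_1$ has the unique minimizer $\mu_1=a/(\beta A)+O(a^2)<\mu_0$, and any minimizer of $\theta$ lies in $[\mu_1,\mu_0]$. On this interval $\theta_0$ decreases strictly, $\theta_1$ increases strictly, and

$$\theta_1-\theta_0=\tfrac{a^2}{2A}\big[(\beta-1)(\nu^2-t^2)+O(a)\big].$$

If this difference has a zero in the interval, the zero is the minimizer and $\nu=t+O(a)$. If it is positive throughout, the minimizer is $\mu_1$ and $t\le1/\beta+O(a)$. If it is negative throughout, the minimizer is $\mu_0$ and $t\ge1-O(a)$. In each case $\nu=\bar\nu(t)+O(a)$. □

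In the situation of (b), we call an iterate *free* if $t\ge1$ and *blocked* if $t<1$. A blocked iterate has $s=O(a^2)$. Since $\lambda^0E=\Phi+\lambda^1s$,

$$E\asymp a^2\quad\text{and}\quad E'\le(1-c)E\qquad\text{at blocked iterates}. \tag{1-17}$$

## SECTION II. RATE OF CONVERGENCE IN THE PLANE

In this section $n=2$, so that $S\cap T$ is a segment $[-v,v]$. We now let $A,\beta,\eta$ denote the values of 1-13 at $v$. For $\eta>2$, set

$$\ell=\ln\left[\frac1{\lambda^1}\left(1+\frac{\lambda^0\eta}{(\eta-2)(2\eta-1)}\right)\right],\qquad\kappa=2\sqrt{\ell\,\ln(\eta-1)}. \tag{2-1}$$

**2-2 Theorem.** *Suppose that $n=2$ and that assumptions 1-2 hold.*

*a) If $\eta<2$, then $W_k\asymp1/k$. For a nonempty open set of starting points,*
$$kE_k\to \frac{A(2-\eta)^2}{2(\lambda^0)^2}.$$

*b) If $\eta=2$, then $W_k\asymp1/k^3$.*

*c) If $\eta>2$ and $(\eta-1)^3<\lambda^1\eta^2$, then convergence is linear:*
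$$c(\eta-1)^{-2k}\le W_k\le Ce^{-ck}.$$

*d) If $\eta>2$ and $(\eta-1)^3\ge\lambda^1\eta^2$, then $W_k\asymp e^{-\kappa\sqrt k}$. There is a single starting point for which $E_k\asymp e^{-\kappa\sqrt k}$.*

Case (d) includes every problem with $\eta\ge3.15$.

The plan of the proof is as follows. A free step multiplies the tangential error by about $1-\eta$, which accounts for the threshold $\eta=2$. A blocked step with $t=1/\eta$ removes the tangential error to first order. When $\eta>2$, the algorithm then makes almost no progress until this error has grown back. We compute the length of this pause (2-8) and the progress that precedes it (2-9). We then determine when $t$ can return to $1/\eta$ (2-10), and deduce matching upper and lower bounds (2-11, 2-13).

By 1-11 and $\|h\|_\infty=1$, we have $h=\pm v+O(a)$. Replacing $h$ by $v$ in 1-13 thus changes $\nu$ and $\bar\nu(t)$ by $O(a)$, and lemma 1-14 remains valid with the present constants. With this convention, $t$ is a continuous function of $z$ on $K\setminus\{\hat z\}$ whenever $\beta>1$.

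We measure the tangential error by $g=\langle\nabla\Phi(z),v\rangle$ and $x=|g|$. The gradients of $g$ and $s$ at $\hat z$ are independent, so $(g,s)$ are local coordinates. We shall use them to prescribe starting points.

**2-3 Lemma.** *Near $\hat z$ we have $a=x+\lambda^1s+O(a^2)$ and*

$$x'=|(\eta\nu-1)a+\lambda^1s|+O(a^2),\qquad a'=x'+\lambda^1s+O(a^2). \tag{2-4}$$

**Proof.** The first assertion is 1-11. Choose the sign of $v$ so that $h=-v+O(a)$. By 1-10, $g=a-\lambda^1s+O(a^2)$. Also,

$$g'=g+\mu\langle Hh,v\rangle+O(a^2)=g-\eta\nu a+O(a^2).$$

This gives $x'$. To obtain $a'$, apply the first assertion at $z'$, noting that $a'\asymp d'=O(a)$ and $s'=s+O(a^2)$. □

Write $\rho=\eta-1$. If $\eta\ge2$, then $\beta=1+\rho/\lambda^1>\eta$, so 1-14(b) applies, and

$$x'=\rho a+\lambda^1s+O(a^2),\qquad a'=\rho a+2\lambda^1s+O(a^2)\qquad\text{at free iterates}. \tag{2-5}$$

*In lemmas 2-8 to 2-13 we assume that $\eta>2$ and that all points are near $\hat z$.* The exact value of $\kappa$ comes from the function

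$$Q=(\eta-2)E+\Phi\asymp E,\qquad u=\ln(1/Q). \tag{2-6}$$

From 1-15,

$$Q'=Q-\rho\,\frac{a^2}{A}\,\bar\nu(1-\bar\nu)+O(aE). \tag{2-7}$$

Hence $u'-u\ge-Ca$ at every iterate, and $u'-u=O(a)$ at free iterates.

We define the *pause* at $z$ to be the number of consecutive free iterates beginning with $z$. It is zero if $z$ is blocked.

**2-8 Lemma.** *The pause $P$ at $z_0$ satisfies*

$$P\ln\rho=\ln(\sqrt{E_0}/a_0)+O(1),$$

*and $u_i=u_0+O(\sqrt{E_0})$ for $0\le i\le P$. In particular, $P\ln\rho\le u_0/2+O(1)$.*

**Proof.** For $i<P$, 2-5 and 1-4 give

$$\rho(1-Ca_i)a_i\le a_{i+1}\le\rho a_i+CE_0.$$

Thus $a_i$ grows at least geometrically. Since $a_i=O(\sqrt{E_0})$, the pause is finite and $\sum_{i\le P}a_i=O(\sqrt{E_0})$. The estimate of $u_i$ now follows from 2-7.

Iterating the two inequalities, and using $E_0=O(a_0)$, we find that $a_P\asymp\rho^Pa_0$. Since $z_P$ is blocked, $a_P^2\asymp E_P\asymp E_0$. This gives the formula for $P$. The last assertion follows from $a_0\ge cE_0$. □

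**2-9 Lemma.** *Let $\delta=|t-1/\eta|$, and fix any sufficiently small $\delta_0>0$.*

*a) If $\delta\le\delta_0$, then $x'$ and $a'$ both equal $\eta\delta a+O(a^2)$, the iterate $z'$ is free, and $u'-u=\ell+O(\delta+a)$. The constants do not depend on $\delta_0$.*

*b) If $z$ is blocked and $\delta>\delta_0$, then the pause at $z'$ is bounded by a constant depending on $\delta_0$.*

**Proof.** In both cases $z$ is blocked and $s=O(a^2)$. By 2-4, $x'$ and $a'$ equal $|\eta\bar\nu-1|a+O(a^2)$. Recall that $1/\beta<1/\eta<1$. In case (b) we therefore have $a'\ge ca\ge c\sqrt{E'}$, and lemma 2-8 applies. In case (a), $\bar\nu=t$, which gives the formulas for $x'$ and $a'$.

Since $s=O(a^2)$, we can write $z-\hat z=\xi v+O(a^2)$. Then $g=\eta A\xi+O(a^2)$, and

$$\Phi=\tfrac12\eta A\xi^2+O(a^3)=\frac{a^2}{2\eta A}+O(a^3).$$

By 1-16, $\lambda^1s=\rho t^2a^2/2A$. In units of $a^2/2A$, and with errors $O(\delta+a)$, 1-3 and 1-15 now give

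$$\Phi=\frac1\eta,\qquad\lambda^0E=\frac{2\eta-1}{\eta^2},\qquad E-E'=\frac{2\eta-1}{\eta^2},\qquad\Phi'=0.$$

Thus $E'/E=\lambda^1+O(\delta+a)$, and

$$\frac Q{Q'}=\frac{(\eta-2)E+\Phi}{(\eta-2)\lambda^1E}+O(\delta+a)=e^\ell+O(\delta+a).$$

Finally, $\lambda^1s'=\lambda^0E'-\Phi'\ge ca^2$, so that $t'\ge c/(\delta+a)\ge1$. □

The ratio $\lambda^1=1-\lambda^0$ just obtained is the asymptotic ratio found in [10] for the theoretical method of centers. The steps that cause long pauses thus reproduce the progress of that method.

**2-10 Lemma.** *Let $\tau=(\lambda^1/\rho^3)^{1/2}$, so that $\tau<1$. If $t=1$, then $t'=\tau+O(a)$. For fixed small $\delta_0>0$, if $t\ge1/\eta+\delta_0$, then $t'\ge\tau-Ca$, with $C$ depending on $\delta_0$.*

**Proof.** If $t$ exceeds a large constant $t_*$, then $s'\ge s/2$ and $a'=O(a)$. Hence $t'\ge ct\ge1$. For $1/\eta+\delta_0\le t\le t_*$, 1-15, 1-16 and 2-4 give

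$$t'^2=\frac{(\beta-1)t^2+2\bar\nu-\beta\bar\nu^2}{(\beta-1)(\eta\bar\nu-1)^2}+O(a).$$

For $t\ge1$ the fraction increases with $t$. For $t\le1$ it equals

$$\frac{2/t-1}{(\beta-1)(\eta-1/t)^2},$$

which decreases with $t$. Its minimum is therefore its value at $t=1$, namely $1/((\beta-1)\rho^2)=\tau^2$. □

Case (c) of the theorem is the case $\tau>1/\eta$, and case (d) is the case $\tau\le1/\eta$.

**2-11 Lemma.** *Every sequence satisfies $E_k\le Ce^{-\kappa\sqrt k}$.*

**Proof.** Let $k_1<\dots<k_N$ be the indices smaller than $k$ at which the iterate is blocked. By 1-17, $N=O(u_k)$. Let $P_0$ be the pause at $z_0$, and $P_j$ the pause at $z_{k_j+1}$. Then $P_0=O(u_k)$ and $k\le N+\sum_{j=0}^NP_j$.

Put $U_j=u_{k_j}$, $U_{N+1}=u_k$ and $\Delta_j=U_{j+1}-U_j$. We claim that, for $1\le j\le N$,

$$P_j\ln\rho\le\frac{U_j\Delta_j}{2\ell}+C. \tag{2-12}$$

By lemma 2-8, $\Delta_j=u_{k_j+1}-u_{k_j}+O(e^{-U_j/2})$. Also $a_{k_j}=O(e^{-U_j/2})$. Errors of this size remain bounded when multiplied by $U_j$.

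Let $\delta$ be evaluated at $z_{k_j}$. If $\delta>\delta_0$, then 2-12 follows from 2-9(b) and 2-7. If $\delta\le\delta_0$, then 2-9(a) gives

$$\frac{U_j\Delta_j}{2\ell}\ge\frac{U_j}2(1-C_1\delta)-C,$$

and we choose $\delta_0$ so that $C_1\delta_0\le1/2$. When $\delta\le1/U_j$, 2-12 follows from the bound $P_j\ln\rho\le U_j/2+C$ of lemma 2-8. When $1/U_j<\delta\le\delta_0$, we have $a_{k_j+1}\ge a_{k_j}/U_j$. Hence $P_j\ln\rho\le\ln U_j+C\le U_j/4+C$, and 2-12 holds again.

Since $U_j\Delta_j\le(U_{j+1}^2-U_j^2)/2$, summation gives

$$k\ln\rho\le\frac{u_k^2}{4\ell}+Cu_k.$$

Thus $u_k\ge\kappa\sqrt k-C$. □

**2-13 Lemma.** *Suppose that $\tau\le1/\eta$. For every sufficiently large $M_0$ and sufficiently small $\varepsilon_0$, algorithm 1-5 generates a sequence which remains in*

$$G=\{z\in K\mid 0<E<\varepsilon_0,\ x>M_0E\}$$

*and satisfies $\inf_k e^{\kappa\sqrt k}E_k>0$.*

**Proof.** We first establish two properties of $G$, which is relatively open in $K$.

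The solutions of 1-6 lie on the segment $S\cap\{L_0=L_1\}$, whose end points are $\pm v+O(a)$. On this segment $L_0(h)=\langle\nabla\Phi,h\rangle-\lambda^1s$. Its values at the end points differ by $2x+O(E)$, which is nonzero on $G$ when $M_0$ is large. Thus $h$ is unique, and by 1-14 so is $\mu$. Both are bounded, and limits of minimizers are minimizers. Hence *$z\mapsto z'$ is continuous on $G$*. Furthermore, 2-5 gives $x'\ge x$ at a free iterate, so *a free point of $G$ has its successor in $G$*.

We shall choose large numbers $M$ and $R$, and then a small $\varepsilon$. Until the last paragraph, constants are independent of these three numbers. Put $\varepsilon_j=\varepsilon e^{-j\ell}$.

Consider the starting points with $g=\sqrt\varepsilon$ and $s=\sigma\varepsilon$, where $\sigma\in J_0=[0,C_2]$. They lie in $G$ and satisfy $|u+\ln\varepsilon|\le b$ for a constant $b$. For a suitable constant $C_2$, the values of $t$ on this arc cover $[0,1]$.

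We construct nested compact intervals $J_j$ and indices $k_j$, with $k_0=0$, such that:

i) on $J_j$, the points $z_0,\dots,z_{k_j}$ lie in $G$, and hence depend continuously on $\sigma$;

ii) on $J_j$, $\ |u_{k_j}+\ln\varepsilon_j|\le b+CRM\sum_{i<j}\sqrt{\varepsilon_i}\le b+1$;

iii) the values of $t_{k_j}$ on $J_j$ cover $[1/\eta+M\sqrt{\varepsilon_j},\,1]$.

These hold for $j=0$. Suppose that they hold for $j$. Choose a subinterval of $J_j$, with end points $p$ and $q$, on which

$$M\sqrt{\varepsilon_j}\le t_{k_j}-1/\eta\le RM\sqrt{\varepsilon_j},$$

with equality on the left at $p$ and on the right at $q$. Let a superscript $(i)$ refer to the iterate of index $k_j+1+i$. Since $a_{k_j}\asymp\sqrt{\varepsilon_j}$, lemma 2-9(a) gives, for large $M$,

$$x^{(0)}\asymp a^{(0)}\asymp(t_{k_j}-1/\eta)\sqrt{\varepsilon_j},\qquad u^{(0)}=u_{k_j}+\ell+O(RM\sqrt{\varepsilon_j}). \tag{2-14}$$

In particular $x^{(0)}\ge cM\varepsilon_j$, so $z^{(0)}\in G$ if $M$ is large compared with $M_0$.

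Also $a^{(0)}(q)\ge cR\,a^{(0)}(p)$. Let $P$ be the pause at $z^{(0)}(q)$. By lemma 2-8, if $R$ is large, the pause at $z^{(0)}(p)$ is at least $P+2$. Moreover,

$$P\ln\rho=\tfrac12\ln(1/\varepsilon_j)-\ln(RM)+O(1). \tag{2-15}$$

Let $J_{j+1}$ be the largest interval, extending from $p$ toward $q$, on which $t^{(0)},\dots,t^{(P)}\ge1$. The two properties of $G$ show, by induction on $i$, that the set where $t^{(0)},\dots,t^{(i)}\ge1$ is closed, and that $z^{(0)},\dots,z^{(i+1)}$ belong to $G$ on it. Thus $J_{j+1}$ is compact. It does not contain $q$, since $t^{(P)}(q)<1$.

By maximality and continuity, the other end point $p^*$ of $J_{j+1}$ has $t^{(i)}(p^*)=1$ for some $i\le P$. Lemma 2-10 then gives

$$t^{(i+1)}(p^*)=\tau+O(\sqrt{\varepsilon_j})<1,$$

which forces $i=P$. Since $\tau\le1/\eta$ and $M$ is large, we conclude that

$$t^{(P+1)}(p^*)\le1/\eta+M\sqrt{\varepsilon_{j+1}},\qquad t^{(P+1)}(p)\ge1.$$

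Hence (i) and (iii) hold with $k_{j+1}=k_j+P+2$. Property (ii) follows from 2-14 and lemma 2-8, its last inequality being ensured by the choice of $\varepsilon$.

Now take $\sigma\in\bigcap_jJ_j$, and allow constants to depend on $M,R,\varepsilon$. By 2-15,

$$k_N=\frac{\ell N^2}{4\ln\rho}+O(N).$$

If $k_N\le k<k_{N+1}$, it follows that $N\ell\le\kappa\sqrt k+C$. By (ii),

$$E_k\ge E_{k_{N+1}}\ge ce^{-N\ell}\ge ce^{-\kappa\sqrt k}.\qquad\square$$

**Proof of Theorem 2-2.**

(a) Let $y=a/(\lambda^0E)$ and $y^*=2/(2-\eta)>1$. Consider the set on which $0<E<\varepsilon$ and $|y-y^*|<y^*$. There $a=O(E)$ and $\lambda^1s=\lambda^0E+O(E^2)$. For small $\varepsilon$ this set is open, and it contains the points with $x=0$ and small $s>0$. By 1-14(a), 1-15 and 2-4,

$$y'=|(\eta-1)y+1|+1+O(E),\qquad\frac1{E'}-\frac1E=\frac{(\lambda^0y)^2}{2A}+O(E).$$

The main term of the first relation is a contraction in $y$, with constant $|\eta-1|<1$ and fixed point $y^*$. The set is therefore invariant for small $\varepsilon$, and $y_k\to y^*$. The second relation gives the stated limit. The bound $W_k=O(1/k)$ was proved in Section I.

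(b) Start at a point with $E=\varepsilon$ small, and consider the iterates with $E\ge\varepsilon/2$. Since $\lambda^1s=\lambda^0E-\Phi$, there is a $c_1>0$ such that any of them with $a<c_1\sqrt\varepsilon$ is free and, by 2-5, satisfies $a'\ge a+c\varepsilon$.

By 1-12, $\sum a_k^2=O(\varepsilon)$. Hence $O(1)$ of these iterates have $a\ge c_1\sqrt\varepsilon$, and $O(\varepsilon^{-1/3})$ have $a\ge\varepsilon^{2/3}$. Removing the former leaves $O(1)$ stretches along which $a$ increases by at least $c\varepsilon$ per step. Each stretch contains $O(\varepsilon^{-1/3})$ iterates with $a<\varepsilon^{2/3}$. So the error is halved within $O(\varepsilon^{-1/3})$ steps. Summation over dyadic values of $\varepsilon$ gives $k=O(E_k^{-1/3})$.

For the lower bound, start at $x=0$, $s=\varepsilon$, so that $a_0\asymp E_0\asymp\varepsilon$. If $z_0,\dots,z_{i-1}$ are free, 2-5 and 1-15 give

$$a_i\le C(i+1)\varepsilon,\qquad E_i\ge E_0-C(i+1)^3\varepsilon^2.$$

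If also $i+1\le c_2\varepsilon^{-1/3}$, with $c_2$ small, then $E_i\ge E_0/2$ and $a_i^2=O(\varepsilon^{4/3})$. By 1-17, $z_i$ is then free as well, and the induction continues. The choice $\varepsilon=(c_2/(k+1))^3$ gives $W_k\ge c/k^3$.

(c) Take $\delta_0$ as in lemma 2-9, with $1/\eta+2\delta_0<\tau$. By lemma 2-10, the condition $t>1/\eta+\delta_0$ persists once it holds. By 2-9(a), it holds after any iterate with $\delta\le\delta_0$. There is therefore at most one such iterate.

The pause following it, and the initial pause, contribute $O(u_k)$ to the first $k$ iterations. All other pauses are bounded, by 2-9(b), and there are $O(u_k)$ blocked iterates. Hence $k=O(u_k)$, which is the upper bound.

The starting point $x=0$, $s=\varepsilon$ has a pause of $\ln(1/\varepsilon)/(2\ln\rho)+O(1)$, during which $E\asymp\varepsilon$. Taking $\varepsilon=c\rho^{-2k}$ gives the lower bound.

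(d) This follows from lemmas 2-11 and 2-13. □

## SECTION III. PROBLEMS IN $n$ VARIABLES

We now show that the rate in 2-2(d) is not confined to the plane, and that it is caused by Step 2. For the second purpose we consider the Topkis–Veinott method [13]. It uses the same Step 1, but chooses $\mu\ge0$ to minimize $f^0(z+\mu h)$ subject to $f^1(z+\mu h)\le0$, and it stops if it reaches $\hat z$.

**3-1 Theorem.** *Suppose that assumptions 1-2 hold and that $\eta(w)>2$ for all nonzero $w\in T$.*

*a) For algorithm 1-5, $W_k\le Ce^{-c\sqrt k}$.*

*b) Suppose also that $T$ contains no vertex of $S$, and that a maximizer $v$ of $\langle w,Hw\rangle$ on $S\cap T$ satisfies $(\eta(v)-1)^3\ge\lambda^1\eta(v)^2$. Then there is a starting point from which algorithm 1-5 gives $E_k\asymp e^{-\kappa\sqrt k}$, where $\kappa$ is given by 2-1 with $\eta=\eta(v)$. Consequently $\ln(1/W_k)\asymp\sqrt k$ for large $k$.*

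*c) The Topkis–Veinott method satisfies $E_k\le Ce^{-ck}$, uniformly over $z_0\in K$.*

Part (b) rests on the following lemma.

**3-2 Lemma.** *Under the hypotheses of (b), there is a two-dimensional subspace $\Pi$ containing $v$ with the following properties. In suitable coordinates $S\cap\Pi$ is the square $[-1,1]^2$, and the restriction of 1-1 to $\hat z+\Pi$ satisfies 1-2, with the same multipliers and with $\eta=\eta(v)$. If $M_0$ is large and $\varepsilon_0$ is small, then on the set $G$ of the restricted problem, algorithm 1-5 produces the same successor for both problems.*

**Proof.** Since $H$ is positive definite, $v$ is a vertex of $S\cap T$, and so lies on an edge of $S$. By hypothesis it is in the relative interior of this edge, and the direction $e_i$ of the edge is not in $T$. Let $\Pi$ have the basis $v-v^ie_i,\ e_i$. In this basis $S\cap\Pi=[-1,1]^2$. Because $e_i\notin T$, both restricted gradients are nonzero at $\hat z$. The assertions about the restricted problem follow.

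Let $z\in G$. Replacing $v$ by $-v$ if necessary, assume that $g>0$. Write $z-\hat z=\xi v+\zeta e_i$. Expanding $s$ and using 1-4, we obtain $\zeta=O(E)$. Hence $\nabla\Phi(z)=\xi Hv+O(E)$, and since $g>M_0E$,

$$\frac{\nabla\Phi(z)}g=\frac{Hv}{\langle v,Hv\rangle}+O(1/M_0). \tag{3-3}$$

Let $(a,h)$ be an optimal vertex of 1-6 for the full problem. By 1-10 and 1-11, $-\langle\nabla\Phi,h\rangle\ge g-O(E)$. With 3-3 this gives

$$-\langle Hv,h\rangle\ge\langle v,Hv\rangle-O(1/M_0).$$

By 1-11 and the choice of $v$, we also have $\langle h,Hh\rangle\le\langle v,Hv\rangle+O(a)$. Therefore

$$\langle h+v,H(h+v)\rangle=O(a+1/M_0).$$

Now $h$ lies on an edge of $S$, and only one edge meets a small neighborhood of $-v$. That edge is contained in $\Pi$. So $h$ also solves the restricted linear program, whose solution on $G$ is unique. The two line searches then coincide. □

**Proof of Theorem 3-1.** Near $\hat z$ we have $\eta(h)\ge2+c$, by 1-11. Since $\Phi\asymp a^2$, 1-15 shows that

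$$\Phi'\ge(1+c)\Phi\qquad\text{whenever }\nu=1+O(a). \tag{3-4}$$

Also $cE^2\le\Phi\le\lambda^0E$, by 1-3 and 1-4.

(a) By 3-4, a run of free iterates that begins with error $E$ has length $O(\ln(1/E))$. By 1-17, $O(\ln(1/E_k))$ blocked iterates precede $z_k$. Hence $k=O(\ln^2(1/E_k))$.

(b) Apply lemmas 2-11 and 2-13 to the restricted problem. The sequence obtained remains in $G$. By lemma 3-2, it is the sequence generated for the full problem.

(c) The point chosen by algorithm 1-5 is feasible, so the Topkis–Veinott step also satisfies $E'\le E-ca^2$. We may thus assume that $z_0$ is near $\hat z$. At each step either $s'=0$, or $\mu$ is the unconstrained minimizer $\mu_0$ and 3-4 applies. Until termination, the ratio $\omega=\Phi/(\lambda^0E)\in[cE,1]$ therefore satisfies

$$\omega'\ge\min\{1,(1+c)\omega\}.$$

After $k_0\le C\ln(1/E_0)$ steps it equals 1, and it keeps this value. From then on $E\asymp a^2$, so that $E'\le(1-c)E$. Since $E_0\le e^{-k_0/C}$, we obtain $E_k\le e^{-ck}$ for all $k$, with a smaller $c$. □

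## CONCLUSION

Under assumptions 1-2, two numbers decide the type of worst-case convergence of Huard's modified method of centers in the plane. Linear convergence, uniformly over the starting points in $K$, holds exactly when $\eta>2$ and $(\eta-1)^3<\lambda^1\eta^2$. When the second inequality fails and $\eta>2$, the centering step is responsible for the loss of linear convergence, since the Topkis–Veinott step restores it with the same direction subproblem.

These results concern one constraint and the worst starting point. In the case $\eta=2$, the starting point used for the lower bound depends on $k$. We have not determined how large the set of slow starting points is in 2-2(d), nor the best constant $c$ in 3-1(a) when $n>2$.

## APPENDIX

Consider the projection of a point $z^*$, with $\|z^*\|=D>1$, onto the unit ball:

$$\min\{\|z-z^*\|^2\mid 4(\|z\|^2-1)\le0\}. \tag{A-1}$$

Both functions are strongly convex quadratics, so the quadratic programming method of [10] converges linearly for every $D$. Here

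$$\hat z=\frac{z^*}{D},\qquad\lambda^0=\frac4{D+3},\qquad\beta=4,\qquad\eta=\frac{4D}{D+3}. \tag{A-2}$$

The inequality $(\eta-1)^3<\lambda^1\eta^2$ becomes $3\sqrt3\,(D-1)<4D$, that is,

$$D<D^*=\frac{27+12\sqrt3}{11}\approx4.344.$$

For $n=2$, theorem 2-2 gives the following rates.

| Position of $z^*$ | Worst-case cost error |
|---|---|
| $1<D<3$ | order $1/k$ |
| $D=3$ | order $1/k^3$ |
| $3<D<D^*$ | linear convergence |
| $D\ge D^*$ | order $e^{-\kappa\sqrt k}$ |

For example, $D=9$ gives $\eta=3$, $\ell=\ln(9/5)$ and

$$W_k\asymp\exp\left(-2\sqrt{k\,\ln2\,\ln(9/5)}\right).$$

By theorem 3-1, for $D\ge D^*$ a sequence with error of order $e^{-\kappa\sqrt k}$ exists in every dimension $n\ge2$, provided that $z^*$ is orthogonal to no vertex of $S$.

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.* 11 (1959).

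[2] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," *SIAM J. Control* 6 (1968), 509–516.

[3] R. W. Chaney, "On the Pironneau–Polak method of centers," *J. Optim. Theory Appl.* 20 (1976).

[4] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta, "Lower bounds for Frank–Wolfe on strongly convex sets," arXiv:2602.04378 (2026).

[5] J. Halbey, C. Roux and S. Pokutta, "Curvature-dependent lower bounds for Frank–Wolfe," arXiv:2605.10595 (2026).

[6] P. Huard, "Resolution of mathematical programming with nonlinear constraints by the method of centers," in *Nonlinear Programming* (J. Abadie, ed.), North-Holland, 1967.

[7] P. Huard, "Programmation mathématique convexe," *R.I.R.O.* 2, no. 7 (1968), 43–59.

[8] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *USSR Comput. Math. Math. Phys.* 6, no. 5 (1966), 1–50.

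[9] R. Mifflin, "Rates of convergence for a method of centers algorithm," *J. Optim. Theory Appl.* 18 (1976).

[10] O. Pironneau and E. Polak, "On the rate of convergence of certain methods of centers," Memorandum ERL-M296, University of California, Berkeley, 1971.

[11] O. Pironneau and E. Polak, "Rate of convergence of a class of methods of feasible directions," Memorandum ERL-M301, University of California, Berkeley, 1971.

[12] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.

[13] D. M. Topkis and A. F. Veinott, "On the convergence of some feasible direction algorithms for nonlinear programming," *SIAM J. Control* 5 (1967), 268–279.

[14] M.-L. Vladarean, N. Doikov, M. Jaggi and N. Flammarion, "Linearization algorithms for fully composite optimization," arXiv:2302.12808 (2023).
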